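# The Exact Price of Irrevocable Discoveries in Online FDR Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Many screening systems test an unending stream of hypotheses and act on each discovery once it is announced. Rerunning the Benjamini–Hochberg (BH) procedure after every arrival is powerful, but it withdraws earlier discoveries. Accept-to-reject changes (ARC) procedures, such as online BH, never withdraw one. However, online BH can stay silent while BH rejects a constant fraction of all hypotheses. We determine how much of this loss is unavoidable.

Suppose that BH at level $\beta$ makes $K_t$ rejections at time $t$, of which nominally $(1-\beta)K_t$ are true. We ask an ARC procedure to secure a fraction $\rho$ of this number with high probability, at all times and for every arrangement of the signals. For independent nulls, the infimum $\alpha^*$ of the false discovery rate (FDR) levels at which this is possible satisfies

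$$\frac{\alpha^*}{1-\alpha^*}=\left[1+W\!\left(\frac{\rho}{1-\rho}\,e^{-1-1/\rho}\right)\right]\frac{\beta}{1-\beta},$$

where $W$ is the Lambert function. A deterministic procedure attains every level above $\alpha^*$ once $K_t$ exceeds a multiple of $\log\log t$, and this order is necessary. As $\rho\to1$, the factor in brackets grows like $\ln\frac1{1-\rho}$, whereas immediate decisions require at least $\frac1{1-\rho}$. The same factor suffices to compete with the best rule in any countable class of selection rules.

## 1 Introduction

Separating real effects from noise among many tests is a basic task in experimentation, anomaly detection and model evaluation. The standard tool is the BH procedure (Benjamini and Hochberg 1995), which controls the FDR and adapts its threshold to the amount of signal.

When the tests arrive over time, BH cannot simply be rerun. Its threshold falls whenever the stream goes quiet, so earlier discoveries drop off the list. Often they have already been acted on:

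- An experimentation platform ships a change once its test is declared significant. An inconclusive test, by contrast, can be revisited later.
- A monitoring system opens an investigation when it flags a record. Unflagged records stay in the log and can still be flagged.

Fisher (2022) and Fischer, Xu and Ramdas (2024) developed procedures for this situation, and the latter named them ARC procedures. Their online BH procedure divides the error budget using summable weights, so its thresholds fall arbitrarily far behind those of BH. The power gap between online and offline testing is a long-standing concern (Zrnic et al. 2020). To our knowledge, the literature does not determine how much of it is forced by irrevocability.

In this work, we find the exact trade-off between the FDR level of an ARC procedure and the share of BH's true discoveries that it can guarantee. Our procedure, *Cheapest-First Selection* (CFS), needs no horizon and no model of the signals. It controls the FDR at all stopping times. A matching lower bound applies even to randomized procedures that control the FDR only at fixed times. The upper bound extends from BH to arbitrary countable classes of selection rules, whose complexity affects only the number of discoveries needed before the guarantee starts.

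The price turns out to be moderate. To secure 90% of the nominal true discoveries of BH at level $0.05$, an ARC procedure needs level $0.078$. A procedure that must decide on each hypothesis when it arrives needs level at least $0.34$. Online BH cannot guarantee any positive fraction at any level.

## 2 Preliminary

**Problem setup.** At time $t$ we observe a $p$-value $p_t$. Let $H_0\subseteq\mathbb N$ be the set of nulls, and write $[t]=\{1,\dots,t\}$ and $x^+=\max(x,0)$. For a selection set $R_t\subseteq[t]$, define

$$\mathrm{TP}_t=|R_t\setminus H_0|,\qquad \mathrm{FDP}_t=\frac{|R_t\cap H_0|}{\max(|R_t|,1)},\qquad \mathrm{FDR}_t=\mathbb E[\mathrm{FDP}_t].$$

The stronger criterion $\mathrm{SupFDR}=\mathbb E[\sup_t\mathrm{FDP}_t]$ (Xu and Ramdas 2022) bounds the FDR at every stopping time.

In a *standard model*, $H_0$ is fixed, the $p$-values are independent, and the null $p$-values are uniform. The non-null distributions are arbitrary and may vary with the index. Our lower bounds use only standard models. Our upper bound needs less.

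**Assumption A.** There are independent uniform variables $Z_1,Z_2,\dots$ on $[0,1]$ with $p_j\ge Z_j$ for all $j\in H_0$.

Here $H_0$ and the non-null $p$-values may depend on $(Z_j)$ in any way. Independent super-uniform null $p$-values satisfy Assumption A, by the randomized probability integral transform.

**The offline benchmark.** Fix $\beta\in(0,1)$. On the first $t$ hypotheses, BH at level $\beta$ makes

$$K_t=\max\big\{k\in\{0,\dots,t\}:\ \#\{j\le t:p_j\le\beta k/t\}\ge k\big\}$$

rejections. We call $(1-\beta)K_t$ its *nominal yield*. This is its number of true discoveries when its false discovery proportion equals $\beta$.

**ARC procedures.** We follow Fischer, Xu and Ramdas (2024).

**Definition 1.** An *ARC procedure* outputs sets $R_1\subseteq R_2\subseteq\cdots$, where $R_t\subseteq[t]$ depends only on the first $t$ observations and on independent internal randomness. It is *immediate* if always $R_t\setminus R_{t-1}\subseteq\{t\}$.

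**Definition 2.** Let $\rho\in(0,1)$. An ARC procedure is *$\rho$-competitive with slack $\sigma(t)$* if

$$\sup\ \mathbb P\big\{\mathrm{TP}_t<\rho(1-\beta)K_t-\sigma(t)\big\}\longrightarrow0\qquad(t\to\infty),$$

where the supremum is over all standard models.

**Example 3.** Online BH at level $\alpha<1$ uses weights with $\sum_j\gamma_j\le1$. It makes $k$ rejections, where $k\le t$ is the largest integer with $\#\{j\le t:p_j\le\alpha\gamma_jk\}\ge k$.

Let $t$ be a power of two so large that $\sum_{t/2<j\le t}\gamma_j<\beta/16$. Then $t/4$ indices in this range have $\gamma_j<\beta/(4t)$. Give them $p$-value $\beta/4$, give all other indices $p$-value $1$, and let all hypotheses be non-null. Then $K_t\ge t/4$.

For $1\le k\le t$, none of the chosen indices passes its online BH threshold, and at most $\alpha k<k$ others do. So online BH rejects nothing. Whatever its weights, it is not $\rho$-competitive with slack $o(t)$ for any $\rho>0$.

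## 3 Method

CFS treats the expected number of false discoveries as a cost. It has three steps.

1. **Monitoring:** Wait until the estimated number of true discoveries falls behind the benchmark.
2. **Refinement:** Divide the benchmark's rejection region into lots, until no simple rule finds a much better division.
3. **Purchase:** Add the cheapest lots, and stop as soon as the target is restored.

We describe these steps for general selection rules, with BH as a special case. Observations $X_1,X_2,\dots$ lie in a measurable space $\mathcal X$ with a known reference distribution $P_0$. A measurable *region* $S\subseteq\Omega=\mathbb N\times\mathcal X$ selects $j$ if $(j,X_j)\in S$. Its *count*, *cost* and *estimated yield* are

$$N_t(S)=\#\{j\le t:(j,X_j)\in S\},\qquad A(S)=\sum_{j\ge1}P_0\{x:(j,x)\in S\},\qquad Y_t(S)=N_t(S)-A(S).$$

A *dictionary* is a countable family $\mathcal H$ of regions of finite cost, called *rules*. They have description lengths $L(h)\ge1$ with $\sum_he^{-L(h)}\le1$.

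**Assumption B.** There are independent $Z_j\sim P_0$ such that, for all $j\in H_0$ and $h\in\mathcal H$, $(j,X_j)\in h$ implies $(j,Z_j)\in h$.

For BH, we take $X_j=p_j$, uniform $P_0$, and rectangles $[s]\times[0,\tau]$ as rules. Assumption A then implies Assumption B.

Given a constant $C$, a rule $h$ is *eligible* at time $t$ if

$$A(h)\le\beta N_t(h)\qquad\text{and}\qquad N_t(h)\ge C\,L(h).$$

The benchmark $K_t^{\mathcal H}$ is the largest count of an eligible rule, or $0$ if there is none.

We next define the lots. Fix a small $\eta>0$, and put $\zeta=\eta^2(1-\beta)/2$ and $w=\lceil2/\eta\rceil$. For each rule $g$, fix in advance a partition into *slices* $g^i=g\cap(I_i\times\mathcal X)$, $i\in[w]$, with $A(g^i)\le A(g)/w+1$. Each index contributes at most $1$ to the cost, so such intervals $I_i$ are obtained by cutting where the cumulative cost crosses multiples of $A(g)/w$. Some slices may be empty.

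For finite $\Gamma\subseteq\mathcal H$, let $\mathcal L_g(\Gamma)$ consist of the sets $\bigcup_i(g^i\cap z_i)$, where each $z_i$ is built from $\Gamma\cup\{\emptyset,\Omega\}$ by unions and intersections. This family is finite and closed under unions and intersections.

Suppose that the region selected so far is $S$. A *lot* is a set $D=z\setminus S$ with $N_t(D)\ge1$, where $z\in\mathcal L_g(\Gamma)$ lies within one slice. Its *price* is $A(D)/N_t(D)$. The quality of the division is measured by

$$f_\Gamma(\ell)=\max_{z\in\mathcal L_g(\Gamma)}\big\{\ell N_t(z\setminus S)-A(z\setminus S)\big\},\qquad \ell\in[0,1].$$

> **Algorithm 1: Cheapest-First Selection (CFS)**
>
> **Require:** dictionary $(\mathcal H,L)$ and parameters $\beta,\rho,\eta,C$. Ties are broken in a fixed order.
>
> Set $S=\emptyset$. For $t=1,2,\dots$:
>
> 1. Set $K=K_t^{\mathcal H}$. If $Y_t(S)\ge(\rho+\eta)(1-\beta)K$, go to line 5.
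> 2. Choose an eligible $g$ with $N_t(g)=K$, and set $\Gamma=\emptyset$.
> 3. While some $h\in\mathcal H$ with $L(h)\le K/(\zeta C)$ and some $\ell\in[0,1]$ satisfy $f_{\Gamma\cup\{h\}}(\ell)>f_\Gamma(\ell)+\zeta K$, add $h$ to $\Gamma$.
> 4. While $Y_t(S)<(\rho+2\eta)(1-\beta)K$, add a lot of smallest price to $S$.
> 5. Output $R_t=\{j\le t:(j,X_j)\in S\}$.

**Theoretical guarantee.** Let $c(\rho)$ be the solution $c>1$ of

$$\int_c^\infty\Big(\frac{\rho u}{u-1}-1\Big)^+du=c.\tag{1}$$

The left side is continuous and nonincreasing in $c$. It diverges as $c\downarrow1$ and vanishes for $c\ge1/(1-\rho)$. So the solution is unique and lies below $1/(1-\rho)$. Evaluating the integral turns (1) into $\ln\frac{\rho}{(1-\rho)(c-1)}=c+1/\rho$, which gives

$$c(\rho)=1+W\!\left(\frac{\rho}{1-\rho}e^{-1-1/\rho}\right).$$

Define the continuous function $\alpha^*(\beta,\rho)$ by $\frac{\alpha^*}{1-\alpha^*}=c(\rho)\frac{\beta}{1-\beta}$.

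**Theorem 4.** *Let $\alpha^*(\beta,\rho)<\alpha<1$. There are $\eta$ and $C$, depending only on $(\alpha,\beta,\rho)$, such that CFS is a deterministic ARC procedure for every dictionary. Under Assumption B, it has $\mathrm{SupFDR}\le\alpha$. Moreover, for every $x\ge0$, with probability at least $1-e^{-x}$,*

$$\mathrm{TP}_t\ge\rho(1-\beta)K_t^{\mathcal H}\quad\text{and}\quad\mathrm{FDP}_t\le\alpha\qquad\text{for all }t\text{ with }K_t^{\mathcal H}\ge Cx.$$

The proof is in Appendix A. A geometric grid of rectangles gives the result for BH, as shown in Appendix B.

**Theorem 5.** *Let $\alpha^*(\beta,\rho)<\alpha<1$. There are a deterministic ARC procedure and a constant $C'=C'(\alpha,\beta,\rho)$ with the following properties under Assumption A. The procedure has $\mathrm{SupFDR}\le\alpha$. For every $x\ge0$, with probability at least $1-e^{-x}$,*

$$\mathrm{TP}_t\ge\rho(1-\beta)K_t\qquad\text{for all }t\text{ with }K_t\ge C'\big(x+\ln\ln(t+2)\big).$$

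*In particular, it is $\rho$-competitive with slack $2C'\ln\ln(t+2)$.*

The next theorem shows that the level and the order of the slack are optimal, and that accept-to-reject changes are needed. Its proof is in Appendix C.

**Theorem 6.** *Consider a possibly randomized ARC procedure with $\mathrm{FDR}_t\le\alpha<1$ for all $t$ in all standard models. Suppose that it is $\rho$-competitive with slack $\sigma(t)=o(t)$. Then:*

1. *$\alpha\ge\alpha^*(\beta,\rho)$.*
2. *If the procedure is immediate, then $\frac{\alpha}{1-\alpha}\ge\frac1{1-\rho}\cdot\frac{\beta}{1-\beta}$.*
3. *$\sigma(t)$ is not $o(\ln\ln t)$.*

**Remark 7.** BH makes at most $K_t$ true discoveries, so Theorem 5 also guarantees $\rho(1-\beta)$ times its realized number. Parts 1 and 2 of Theorem 6 hold unchanged if the realized number replaces the nominal yield in Definition 2.

**Remark 8.** Two difficulties shape the proof. First, strong signals create room for false discoveries, and the procedure must spend that room without knowing whether better candidates will follow. This resembles one-way trading (El-Yaniv et al. 2001), except that the purchases themselves generate the budget. Second, the prices must be estimated. A later rule could isolate the good half of a lot that we bought whole. The refinement step limits what it can gain.

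**Extension to a library of models.** In anomaly detection, the best scoring model may change as the stream evolves. Suppose that $X_j=Z_j$ for nulls, where the $Z_j\sim P_0$ are independent. Let $\pi_1,\dots,\pi_m:\mathcal X\to[0,1]$ satisfy $P_0\{\pi_s\le\tau\}\le\tau$ for all $\tau\in[0,1]$. Let $K_t^{\max}$ be the largest number of rejections that BH makes from $\pi_s(X_1),\dots,\pi_s(X_t)$, over $s\in[m]$.

**Corollary 9.** *In this setting, there is a deterministic ARC procedure with $\mathrm{SupFDR}\le\alpha$ for every $\alpha\in(\alpha^*(\beta,\rho),1)$. With probability at least $1-e^{-x}$, it has $\mathrm{TP}_t\ge\rho(1-\beta)K_t^{\max}$ for all $t$ with $K_t^{\max}\ge C'(x+\ln m+\ln\ln(t+2))$.*

Competing with the best model in hindsight therefore needs no higher FDR level than competing with one fixed model. The proof is in Appendix B.

## 4 Numerical Illustration

The table evaluates the formulas above at $\beta=0.05$. No simulation is involved.

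| Fraction $\rho$ | $c(\rho)$ | Optimal ARC level $\alpha^*$ | Lower bound for immediate procedures |
|---|---|---|---|
| 0.50 | 1.047 | 0.052 | 0.095 |
| 0.80 | 1.309 | 0.064 | 0.208 |
| 0.90 | 1.599 | 0.078 | 0.345 |
| 0.99 | 2.928 | 0.134 | 0.840 |

Since $c(\rho)>1$, no positive fraction can be guaranteed with high probability at BH's own level $\beta$. A guarantee on average is still possible. We have $\alpha^*(\beta,0.8)<1.31\beta$ for every $\beta$. Run the procedure of Theorem 5, with $\rho=0.8$ and $\alpha\le1.31\beta$, with probability $1/1.31$, and otherwise select nothing. This has $\mathrm{SupFDR}\le\beta$. Averaged over the coin, its guarantee exceeds 61% of the nominal yield. We do not claim that this last figure is optimal.

## 5 Related work

Online FDR control began with alpha-investing (Foster and Stine 2008) and its generalizations (Javanmard and Montanari 2018). Zrnic et al. (2020) narrow the gap to offline testing by batching. The closest works to ours are Fisher (2022) and Fischer, Xu and Ramdas (2024), who allow delayed rejections. Xu, Fischer and Ramdas (2026) improve online procedures through closure and compound e-values. These three papers allow more dependence among nulls than we do, but do not guarantee a share of BH's yield on every stream.

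Power has been analysed in sparse asymptotic models (Chen and Arias-Castro 2021), through local false discovery rates (Gang, Sun and Wang 2023; Ao et al. 2024), and through a weighted regret (Hao et al. 2026). In particular, Ao et al. treat FDR control as a knapsack problem with a replenished budget and stochastic arrivals. Our signals are arranged adversarially, and their local false discovery rates are unknown.

Several of our tools come from earlier work. Buying only enough to maintain a competitive ratio, and proving optimality with steadily improving prices, come from one-way trading (El-Yaniv et al. 2001), which also leads to a Lambert-type equation. Ranking by local false discovery rate appears in Sun and Cai (2007), and the objective $\ell N-A$ is the support-line objective of Soloff, Xiang and Fithian (2024). Repeatedly removing a closed set of smallest ratio is the decomposition of Sidney (1975). Refinement is a potential argument of the kind used for weak regularity (Frieze and Kannan 1999) and multicalibration (Hébert-Johnson et al. 2018). The concentration step is an Occam bound (Blumer et al. 1987).

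## 6 Conclusion

For independent nulls, securing a fraction $\rho$ of BH's nominal yield without ever withdrawing a discovery multiplies the required FDR odds by $c(\rho)$. This factor does not depend on the horizon or on $\beta$, and it suffices for every countable class of rules. Our constant $C$ is far too large for direct use, and we make no claim of computational efficiency. Practical constants, dependent nulls and the boundary case $\alpha=\alpha^*$ remain open.

## Appendix A: Proof of Theorem 4

### A.1 Parameters and notation

Put

$$r=\rho+4\eta,\qquad \beta'=\beta+\eta(1-\beta),\qquad \alpha'=\alpha^*(\beta',r).$$

By continuity, we can choose $\eta>0$ so that $r<1$ and $\alpha'+2\eta\le\alpha$. Set

$$\gamma=\eta(1-\alpha),\qquad J=\lfloor\zeta^{-2}\rfloor,\qquad \Lambda=w2^J+J+1,\qquad C=\max\left\{\frac2{\eta\beta},\ \frac{4(1+J/\zeta+\Lambda)}{\gamma^2\eta\rho(1-\beta)}\right\}.$$

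An *update* is one execution of lines 2–4. Every update has $K\ge C$, because $L(g)\ge1$. Write $F^t_\ell=\ell N_t-A$, which is additive over disjoint regions.

Each selected index $j$ receives a price $\lambda_j$. If $j$ is selected through the purchase of a lot, $\lambda_j$ is the price of that lot. If $j$ arrives inside a region bought earlier, we call it *late* and set $\lambda_j=0$. At every moment, the current region $S$ and selection set $R$ satisfy

$$A(S)=\sum_{j\in R}\lambda_j,\qquad Y_t(S)=\sum_{j\in R}(1-\lambda_j).\tag{2}$$

Sections A.2 and A.3 are deterministic and hold for every input sequence.

### A.2 Comparison with the benchmark

**Lemma 10.** *Line 3 stops with $|\Gamma|\le J$.*

*Proof.* The function $f_\Gamma$ is a maximum of affine functions with slopes in $[0,K]$, and $f_\Gamma(0)=0$. Hence $0\le\int_0^1f_\Gamma\le K/2$. The difference $f_{\Gamma\cup\{h\}}-f_\Gamma$ is nonnegative, is $K$-Lipschitz, and vanishes at $0$. If it exceeds $\zeta K$ at $\ell$, then $\ell>\zeta$, and its integral over $[\ell-\zeta,\ell]$ is at least $\zeta^2K/2$. So there are at most $\zeta^{-2}$ additions. ∎

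We will use the following observation. If every current lot has price at least $\ell$, then

$$F^t_\ell(z\setminus S)\le0\qquad\text{for all }z\in\mathcal L_g(\Gamma).\tag{3}$$

Indeed, the part of $z\setminus S$ in each slice is either a lot or has count zero.

**Lemma 11.** *Suppose that an update at time $t$, with count $K$, buys lots $D_1,\dots,D_d$ at prices $\mu_1,\dots,\mu_d$. Let $E=\bigcup_iD_i$. For every rule $h$ with $L(h)\le K/(\zeta C)$ and every $\ell\in[0,1]$,*

$$F^t_\ell(h\cap E)\le\Psi(\ell)+\zeta K,\qquad\text{where }\Psi(\ell)=\sum_{i=1}^d(\ell-\mu_i)^+N_t(D_i).$$

*Proof.* After a cheapest lot $D$ is bought, no remaining lot $D'$ is cheaper than $D$. If $D'$ lies in another slice, it was already a lot before the purchase. If it lies in the same slice, then $D\cup D'$ was a lot, and a cheaper $D'$ would make $D\cup D'$ cheaper than $D$. Thus $\mu_1\le\dots\le\mu_d$, and all lots left at the end have price at least $\mu_d$.

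Let $S^-$ and $S^+$ be the regions before and after the update. Take $\ell\le\mu_d$ and $z\in\mathcal L_g(\Gamma)$. When $D_i$ was bought, $z\cap D_i$ was either a lot or had count zero. Hence $A(z\cap D_i)\ge\mu_iN_t(z\cap D_i)$, and so $F^t_\ell(z\cap D_i)\le(\ell-\mu_i)^+N_t(D_i)$. Together with (3), this gives

$$F^t_\ell(z\setminus S^-)=\sum_iF^t_\ell(z\cap D_i)+F^t_\ell(z\setminus S^+)\le\Psi(\ell).$$

Therefore the function $f_\Gamma$ at the end of line 3 satisfies $f_\Gamma(\ell)\le\Psi(\ell)$.

We have $E=z_E\setminus S^-$ for some $z_E\in\mathcal L_g(\Gamma)$, and $h\cap z_E\in\mathcal L_g(\Gamma\cup\{h\})$. The stopping condition of line 3 gives

$$F^t_\ell(h\cap E)\le f_{\Gamma\cup\{h\}}(\ell)\le\Psi(\ell)+\zeta K.$$

For $\ell>\mu_d$, the left side has slope $N_t(h\cap E)$ in $\ell$, while $\Psi$ has slope $N_t(E)$. So the inequality persists. ∎

Let $t_1<t_2<\cdots$ be the update times and $k_1,k_2,\dots$ their counts.

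**Lemma 12.** *Line 4 always finds a lot of price below $1$, and it terminates. For every update $n$,*

$$\sum_{i\le n}k_i\le\frac{\rho+2\eta}{\eta}\,k_n.\tag{4}$$

*If, at some moment in line 4 of update $n$, every lot has price at least $\ell\in[0,1]$, then the current selection set $R$ satisfies*

$$(\ell-\beta')k_n\le\sum_{j\in R}(\ell-\lambda_j)^+.\tag{5}$$

*Proof.* We argue by induction over purchases, assuming that all earlier prices are below $1$. By (2), the estimated yield has never decreased. Lines 1 and 4 then give $(\rho+\eta)k_{i+1}>(\rho+2\eta)k_i$. Summing a geometric series proves (4).

Let $g$ be the rule of update $n$. Let $E_i$ be the region bought in update $i$, where $E_n$ includes only the purchases made so far. Eligibility of $g$ and (3) give

$$(\ell-\beta)k_n\le F_\ell^{t_n}(g)\le F_\ell^{t_n}(g\cap S)\le\ell\cdot\#\{\text{late indices}\}+\sum_{i\le n}F_\ell^{t_i}(g\cap E_i).$$

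Each late index contributes $\ell$ to the right side of (5). Let $\Psi_i(\ell)\ge0$ be the contribution of the indices bought in update $i$. We bound the $i$th summand in three cases.

- If $i=n$, then $E_n\subseteq g$, so the summand is $F_\ell^{t_n}(E_n)\le\Psi_n(\ell)$.
- If $i<n$ and $k_i\ge\zeta k_n$, then $L(g)\le k_n/C\le k_i/(\zeta C)$. Lemma 11 bounds the summand by $\Psi_i(\ell)+\zeta k_i$.
- If $k_i<\zeta k_n$, the summand is at most $N_{t_i}(E_i)\le k_i$.

By (4), the extra terms in the second case total at most $\zeta k_n/\eta$. The third case covers an initial segment of updates, so (4) bounds its total by $\zeta k_n/\eta$ as well. Since $2\zeta/\eta=\beta'-\beta$, this proves (5).

If no lot has price below $1$, then (5) with $\ell=1$ gives

$$Y_{t_n}(S)\ge(1-\eta)(1-\beta)k_n\ge(\rho+2\eta)(1-\beta)k_n,$$

so the loop has already ended. This completes the induction. Each purchase selects a new index in $[t_n]$, so the loop terminates. ∎

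CFS is therefore well defined. It is an ARC procedure because $S$ only grows.

### A.3 The trading inequality

**Lemma 13.** *At the end of every step $t$, we have $A(S)\le\alpha'|R_t|$.*

*Proof.* Put $\omega=\beta'/(1-\beta')$ and $c=c(r)$. For $j\in R_t$, define

$$v_j=1-\lambda_j>0,\qquad u_j=\frac{\lambda_j}{\omega v_j}.$$

By (2) and the definition of $\alpha'$, it suffices to show that $\sum_jv_ju_j\le c\sum_jv_j$.

Fix $u\ge c$, and let $T(u)=\sum_{j\in R_t:\,u_j>u}v_j$. We claim that

$$T(u)\le\sum_{j\in R_t}v_j\,\psi(u,u_j),\qquad\text{where }\psi(u,y)=\Big(\frac{r(u-y)}{u-1}-1\Big)^+.\tag{6}$$

We may assume $T(u)>0$. Put $\ell=\omega u/(1+\omega u)$. Then $\ell>\beta'$, and $u_j>u$ holds exactly when $\lambda_j>\ell$. Consider the last purchase, up to time $t$, of a lot $D$ with price above $\ell$. Let $K$ be the count of that update, and let $R'$ be the selection set just after the purchase.

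Just before the purchase, every lot had price above $\ell$, so (5) applies. Multiply (5) by $(1+\omega u)/\omega$, and use the identity $(1+\omega u)(\ell-y)=\omega u(1-y)-y$. This gives

$$(u-1)(1-\beta')K\le\sum_{j\in R':\,u_j\le u}v_j(u-u_j).\tag{7}$$

The lot $D$ lies in one slice, so $A(D)\le\beta K/w+1\le\eta\beta K$. Its price exceeds $\beta$, so it raises the estimated yield by at most $A(D)(1-\beta)/\beta\le\eta(1-\beta)K$. The loop condition held before the purchase. Hence

$$\sum_{j\in R'}v_j\le(\rho+3\eta)(1-\beta)K\le r(1-\beta')K.\tag{8}$$

Every $j\in R_t$ with $u_j>u$ belongs to $R'$. Combining (7) and (8),

$$T(u)=\sum_{j\in R'}v_j-\sum_{j\in R':\,u_j\le u}v_j\le\sum_{j\in R':\,u_j\le u}v_j\Big(\frac{r(u-u_j)}{u-1}-1\Big),$$

which proves (6).

Let $G(y)=\int_c^\infty\psi(u,y)\,du$ for $y\ge0$. This function is convex, equals $c$ at $0$ by (1), and vanishes for $y\ge1$. Therefore $G(y)\le c(1-y)^+\le(c-y)^+$. Integrating (6) over $u\ge c$ yields

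$$\sum_jv_j(u_j-c)^+\le\sum_jv_jG(u_j)\le\sum_jv_j(c-u_j)^+.$$

Thus $\sum_jv_j(u_j-c)\le0$. ∎

### A.4 From cost to false discoveries

A *record* is a tuple $(g,h_1,\dots,h_d,z)$, where $g$ and the $h_i$ are rules, $0\le d\le J$, and $z\in\mathcal L_g(\{h_1,\dots,h_d\})$. Its length is $L(g)+\sum_iL(h_i)+\Lambda$.

Within each slice, $z$ is a Boolean function of $d$ rules, so there are at most $2^{w2^J}$ choices of $z$. The sum of $e^{-\text{length}}$ over all records is therefore at most $(J+1)2^{w2^J}e^{-\Lambda}\le1/2$.

For a nonempty finite list $\mathbf a$ of records, let $|\mathbf a|$ be its total length and $S_{\mathbf a}$ the union of its sets $z$. Then $\sum_{\mathbf a}e^{-|\mathbf a|}\le\sum_{n\ge1}2^{-n}=1$.

Let $V(S)=\#\{j\ge1:(j,Z_j)\in S\}$. For a fixed region $S$, independence gives $\mathbb E(1+\gamma)^{V(S)}\le e^{\gamma A(S)}$. Consequently

$$Q=\sum_{\mathbf a}e^{-|\mathbf a|}(1+\gamma)^{V(S_{\mathbf a})}e^{-\gamma A(S_{\mathbf a})}$$

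has mean at most $1$. The event $\mathcal E_x=\{Q\le e^x\}$ has probability at least $1-e^{-x}$. On this event, using $\ln(1+\gamma)\ge\gamma/(1+\gamma)$ and $\gamma\le1$, every list satisfies

$$V(S_{\mathbf a})\le(1+\gamma)A(S_{\mathbf a})+\frac2\gamma\big(|\mathbf a|+x\big).\tag{9}$$

Consider the end of a step $t$ by which $n\ge1$ updates have occurred, and write $Y=Y_t(S)$. By Lemma 10, $S=S_{\mathbf a}$ for a list with one record per update. Since $k_i\ge C$, the $i$th record has length at most $(1+J/\zeta+\Lambda)k_i/C$. By (4) and line 4, $\sum_ik_i\le Y/(\eta(1-\beta))$. The choice of $C$ now gives $|\mathbf a|\le\gamma^2Y/4$.

The implication in Assumption B is preserved by unions, intersections and restriction to sets of indices. So $|R_t\cap H_0|\le V(S)$. If $\mathcal E_x$ holds and $x\le\gamma^2Y/4$, then (9) gives

$$|R_t\cap H_0|\le A(S)+\gamma\big(A(S)+Y\big)=A(S)+\gamma|R_t|.$$

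Lemma 13 gives $A(S)\le\alpha'|R_t|$, and hence $Y\ge(1-\alpha)|R_t|$. Lines 1 and 4 ensure $Y\ge(\rho+\eta)(1-\beta)K_t^{\mathcal H}$. Since $(1-\eta)(\rho+\eta)\ge\rho$, we obtain

$$\mathrm{FDP}_t\le\alpha'+\gamma\le\alpha-\eta,\qquad \mathrm{TP}_t\ge Y-\gamma|R_t|\ge(1-\eta)Y\ge\rho(1-\beta)K_t^{\mathcal H}.\tag{10}$$

Before the first update, $R_t=\emptyset$ and $K_t^{\mathcal H}=0$, so both conclusions hold trivially.

It remains to check the condition on $x$. After the first update, $Y\ge\rho(1-\beta)\max(C,K_t^{\mathcal H})$. By the choice of $C$,

$$\gamma^2Y/4\ge\max\big(1/\eta,\ K_t^{\mathcal H}/C\big).$$

Thus on $\mathcal E_x$, (10) holds whenever $K_t^{\mathcal H}\ge Cx$. On $\mathcal E_{1/\eta}$ it holds for all $t$, so $\mathrm{SupFDR}\le\alpha-\eta+e^{-1/\eta}\le\alpha$. This proves Theorem 4. ∎

## Appendix B: Proofs of Theorem 5 and Corollary 9

For $\theta>1$, put $\tilde\beta=\theta^2\beta$ and $\tilde\rho=\rho(1-\beta)/(1-\tilde\beta)$. Choose $\theta$ so close to $1$ that $\tilde\beta,\tilde\rho<1$ and $\alpha^*(\tilde\beta,\tilde\rho)<\alpha$. For integers $a,b\ge0$, define

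$$h_{a,b}=\big[\lfloor\theta^a\rfloor\big]\times[0,\theta^{-b}],\qquad L(h_{a,b})=2\ln(a+2)+2\ln(b+2).$$

This is a dictionary, since $\sum e^{-L}=(\pi^2/6-1)^2<1$. Apply Theorem 4 with parameters $(\alpha,\tilde\beta,\tilde\rho)$.

Suppose that $K_t\ge1$, and let $\tau=\beta K_t/t$. Take the smallest $a$ with $\theta^a\ge t$ and the largest $b$ with $\theta^{-b}\ge\tau$. Then

$$N_t(h_{a,b})\ge K_t,\qquad A(h_{a,b})\le\theta^2t\tau=\tilde\beta K_t.$$

Also $a\le1+\log_\theta t$ and $b\le\log_\theta(t/\beta)$. So $L(h_{a,b})\le C_1\ln\ln(t+2)$ for a constant $C_1\ge1$ depending only on $\theta$ and $\beta$.

Put $C'=CC_1$. If $K_t\ge C'(x+\ln\ln(t+2))$, then $h_{a,b}$ is eligible and $K_t^{\mathcal H}\ge K_t\ge Cx$. Theorem 4 gives $\mathrm{TP}_t\ge\tilde\rho(1-\tilde\beta)K_t=\rho(1-\beta)K_t$. Taking $x=\ln\ln(t+2)$ shows that the probability in Definition 2 is at most $1/\ln(t+2)$. This proves Theorem 5.

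For Corollary 9, use the rules $[\lfloor\theta^a\rfloor]\times\{\pi_s\le\theta^{-b}\}$ for $s\in[m]$, and add $\ln m$ to every description length. Their costs are at most $\theta^{a-b}$, and Assumption B holds because $X_j=Z_j$ for nulls. The same argument applies to a model that attains $K_t^{\max}$. ∎

## Appendix C: Proof of Theorem 6

In this appendix, $\omega=\beta/(1-\beta)$. The FDR bound and the convergence in Definition 2 are uniform over standard models, so both also hold for mixtures of standard models.

### C.1 The optimal level

Suppose that $\alpha<\alpha^*(\beta,\rho)$. Choose $c_1\in(1,c(\rho))$ with $\alpha_1:=\omega c_1/(1+\omega c_1)>\alpha$. At $c_1$, the left side of (1) exceeds $c_1$. By Riemann approximation and continuity, there are $u_1>\dots>u_m=c_1$, numbers $0<y_i<u_i/(u_i-1)$, and $\varepsilon>0$ such that

$$\sum_{i<m}(u_i-u_{i+1})(\rho y_i-1-\varepsilon)^+\ge c_1.\tag{11}$$

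**The stream.** Let $M$ and $n$ be large integers, and set $t_i=nM^i$. The first $n$ hypotheses are non-null with $p$-value $0$. For $i\in[m]$, stage $i$ consists of the indices in $(t_{i-1},t_i]$. Define $\tau_i$ and $q_i$ by

$$\tau_i=\omega y_iM^{-i},\qquad\frac{q_i}{1-q_i}=\frac{\tau_i}{\omega u_i}.$$

Independently, each hypothesis in stage $i$ is non-null with probability $q_i$, in which case its $p$-value is uniform on $[0,\tau_i]$. Otherwise it is null, with a uniform $p$-value on $[0,1]$. All hypotheses after $t_m$ are null. This is a mixture of standard models.

**The benchmark.** Count the non-nulls in stage $i$, and the nulls in stage $i$ with $p$-value at most $\tau_i$. Divided by $n$, these counts converge in probability as $n\to\infty$. Their limits tend to $y_i/u_i$ and $\omega y_i$, respectively, as $M\to\infty$.

We have $1+y_i/u_i>y_i$. So we can fix $M$ such that, with probability tending to one as $n\to\infty$, the following holds for every $i$. Among the first $t_i$ $p$-values, those that are at most $\tau_i$ include at least $ny_i$ non-nulls and number at least

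$$n(1+\omega)y_i=\frac{ny_i}{1-\beta}=\frac{t_i\tau_i}{\beta}.$$

By the definition of $K_{t_i}$, BH rejects all of them. Its nominal yield and its realized number of true discoveries are then both at least $ny_i$. Since $\sigma(t_i)=o(n)$, competitiveness gives

$$\mathbb P\big\{\mathrm{TP}_{t_i}\ge(\rho y_i-\varepsilon/2)n\ \text{ for all }i\in[m]\big\}\longrightarrow1.\tag{12}$$

**The cost.** Let $\mathcal G$ be generated by the $p$-values and the internal randomness. The selection sets are $\mathcal G$-measurable. Given $\mathcal G$, the hypotheses are non-null independently, with probabilities that we denote by $v_j$. For $j$ in stage $i$, Bayes' rule gives $1-v_j=\omega u_iv_j$ if $p_j\le\tau_i$, and $v_j=0$ otherwise. Because the $u_i$ decrease,

$$1-v_j\ge\omega u_iv_j\qquad\text{for all }n<j\le t_i.\tag{13}$$

Put $T_i=\sum_{j\in R_{t_i},\,j>n}v_j$, so that $T_0=0$. The number of true discoveries in $R_{t_i}\setminus[n]$ has conditional mean $T_i$ and conditional variance at most $T_i$. If $T_i<(\rho y_i-1-\varepsilon)n$, Chebyshev's inequality shows that the event in (12) has conditional probability $O(1/n)$. Hence, with probability tending to one,

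$$T_i\ge(\rho y_i-1-\varepsilon)^+n\qquad\text{for all }i\in[m].$$

On this $\mathcal G$-measurable event, $R_{t_m}$ is nonempty by (11). Using (13), summation by parts and (11),

$$\begin{aligned}
\mathbb E\big[|R_{t_m}\cap H_0|\ \big|\ \mathcal G\big]
&\ge\omega\sum_{i=1}^mu_i(T_i-T_{i-1})\\
&=\omega\Big(c_1T_m+\sum_{i<m}(u_i-u_{i+1})T_i\Big)\\
&\ge\omega c_1(T_m+n)\ \ge\ \omega c_1\,\mathbb E[\mathrm{TP}_{t_m}\mid\mathcal G].
\end{aligned}$$

The two conditional expectations sum to $|R_{t_m}|$, so $\mathbb E[\mathrm{FDP}_{t_m}\mid\mathcal G]\ge\alpha_1$ on this event. Thus $\mathrm{FDR}_{t_m}\ge\alpha_1-o(1)>\alpha$ for large $n$, a contradiction. ∎

### C.2 Immediate decisions

Suppose that $\alpha/(1-\alpha)<\omega/(1-\rho)$. Choose $u_1\in(1,1/(1-\rho))$ with $\omega u_1/(1+\omega u_1)>\alpha$. Since $\rho u_1/(u_1-1)>1$, we can choose $y_1<u_1/(u_1-1)$ with $\rho y_1>1$.

Use the stream of C.1 with a single stage, but move the $n$ zero $p$-values to the end of $[t_1]$. BH at time $t_1$ ignores the order. So, with probability tending to one, the procedure has at least $\rho y_1n-o(n)>n$ discoveries at time $t_1$.

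Because the procedure is immediate, $R_{t_1-n}$ must then be nonempty. Each of its members is null with conditional probability at least $\omega u_1/(1+\omega u_1)$. Hence $\mathrm{FDR}_{t_1-n}>\alpha$ for large $n$, a contradiction. ∎

### C.3 The slack

Suppose that $\sigma(t)=o(\ln\ln t)$. Every deterministic sequence of $p$-values is a standard model with no nulls. So there are $\varepsilon_t\to0$ such that, on every sequence with $\rho(1-\beta)K_t>\sigma(t)$, the probability that $R_t=\emptyset$ is at most $\varepsilon_t$.

Now let all hypotheses be null. Put

$$t_i=2^i,\qquad k_i=\left\lfloor\frac{\ln i}{\ln(6/\beta)}\right\rfloor,\qquad\tau_i=\frac{\beta k_i}{t_i}.$$

Let $B_i$ be the event that at least $k_i$ of the $p$-values with index in $(t_i/2,t_i]$ are at most $\tau_i$. These events are independent. For large $i$,

$$\mathbb P(B_i)\ge\binom{t_i/2}{k_i}\tau_i^{k_i}(1-\tau_i)^{t_i/2}\ge(\beta/2)^{k_i}e^{-\beta k_i}\ge(\beta/6)^{k_i}\ge\frac1i.$$

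By the second Borel–Cantelli lemma, infinitely many $B_i$ occur almost surely. On $B_i$ we have $K_{t_i}\ge k_i$, and $k_i$ has order $\ln\ln t_i$. So $\rho(1-\beta)K_{t_i}>\sigma(t_i)$ on $B_i$ for all large $i$.

Fix a large $i_0$. Condition on the $p$-values and consider the first $i\ge i_0$ for which $B_i$ occurs. This shows that the procedure eventually selects something with probability at least $1-\sup_{i\ge i_0}\varepsilon_{t_i}$. Letting $i_0\to\infty$, it does so almost surely. The selection sets are nested and every selection is false, so $\mathrm{FDR}_t=\mathbb P\{R_t\ne\emptyset\}\to1$. This contradicts $\alpha<1$. ∎
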